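# How Far Can Trajectory Graph Planning Be Improved? Tight Exponents for Linear and Semidefinite Programs over Realizable Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a Markov policy that maximizes the probability of producing one of $M$ expert trajectories of length $H$. Li, Liu and Yang showed that the problem is NP-complete. When every expert trajectory has probability at least $\varepsilon$, they solve it by enumerating about $M^{1/\varepsilon}$ independent sets of a conflict graph. We ask how far this exponent can be lowered.

With $S$ states, we reduce it to $O(\sqrt{S/\varepsilon})$. In any fixed stationary environment, we reduce it to $O(\log^{S-1}(1/\varepsilon))$. Both algorithms are exact, and both are linear programs. We then prove unconditional matching lower bounds for exact linear and semidefinite formulations, with $S$ and a sufficiently small $\varepsilon$ held fixed as $M$ and $H$ grow. The worst-case formulation size is $(MH)^{\Theta(\min\{1/\varepsilon,\sqrt{S/\varepsilon}\})}$, uniformly over $S\ge2$. On a two-action lazy cycle with a fixed number $S\ge2$ of states, it is $(MH)^{\Theta(\log^{S-1}(1/\varepsilon))}$. For fixed $S$, reductions from Clique give the same exponents as conditional barriers for arbitrary algorithms.

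## 1 Introduction

A list of acceptable trajectories specifies a task without a reward function. Li et al. [2025] formalized this idea as *direct trajectory alignment*. Two trajectories conflict if they take different actions in the same state at the same step. An optimal policy therefore corresponds to a maximum-weight independent set (MWIS) of the conflict graph.

Outside tree-structured models, their Trajectory Graph Learning (TGL) framework becomes tractable through one observation. If each expert trajectory has probability at least $\varepsilon$, a policy follows at most $1/\varepsilon$ of them, so all independent sets can be enumerated. This exponent is large even for mildly random trajectories. Twenty fair coin flips already make it about a million.

That argument uses only the fact that probabilities sum to one. The Markov property gives more: a policy has few likely prefixes and few likely suffixes, and trajectories that meet can separate only at a random transition. We determine how much these facts reduce the exponent.

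**Our Contributions**

- **Unconditional lower bounds.** For small $\varepsilon$, every exact linear or semidefinite formulation needs exponent $\Omega(\min\{1/\varepsilon,\sqrt{S/\varepsilon}\})$ in some two-action MDP with at most $S$ states. It needs exponent $\Omega_S(\log^{S-1}(1/\varepsilon))$ on a fixed lazy cycle (Theorem 1). The instances use horizons that grow with $M$.
- **Hardness for arbitrary algorithms.** The same constructions encode Clique. In particular, planning is W[1]-hard in the parameter $1/\varepsilon$ in one fixed MDP with two states and two actions (Theorem 2).
- **Matching algorithms.** We attain both exponents (Theorems 3 and 4). In the square-root bound, $S$ can be replaced by the rank of the dynamics. Neither algorithm needs the transition probabilities except as vertex weights, so both can serve as the MWIS oracle in online learning (Theorem 5).

**Related work**

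**Trajectory alignment.** The closest result is Theorem 2 of Li et al. [2025], whose proof gives time $O(M^2H+M^{\lfloor1/\varepsilon\rfloor})$. We know of no earlier lower bound on this exponent. Clique algorithms based on matrix multiplication [Nešetřil and Poljak, 1985] change such exponents only by a constant factor. The difficulty of optimizing memoryless policies goes back to Littman [1994].

**Formulation size.** We use the formulation model of Chan et al. [2016] and Lee et al. [2015]. Our lower bound combines the main theorem of Lee et al. with Grigoriev's [2001] argument for parity contradictions. Fiorini et al. [2015] and Göös et al. [2018] proved lower bounds for independent set polytopes of unrestricted graphs, the latter also through parity contradictions. What is new here is the realization of hard graphs by likely trajectories in small MDPs, at parameters that matching algorithms show to be optimal.

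**Constraint graphs and automata.** Our intermediate graph is a consistency graph in the style of Feige et al. [1996]. The use of well-connected constraint patterns follows Alon and Marx [2011] and Curticapean et al. [2024]. Our nested schedule resembles automata whose required nondeterminism grows like a root of the input length [Simon, 1990].

Exponents of this kind are usually certified under the Exponential Time Hypothesis. A refutation of that hypothesis has been claimed [OpenAI, 2026]. We have not examined it, and no result below depends on the hypothesis.

## 2 Problem Formulation

Consider a finite MDP with $S$ states, initial distribution $\mu$, horizon $H$ and transition kernels $P_h$. It is *stationary* if $P_h$ does not depend on $h$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has weight
$$p(\tau)=\mu(s_1)\prod_{h=1}^{H-1}P_h(s_{h+1}\mid s_h,a_h).$$

Let $\mathcal T$ be a set of $M$ trajectories. Policies are deterministic and Markov, and may depend on the step. Write $\mathcal T(\pi)$ for the set of $\tau\in\mathcal T$ with $\pi_h(s_h)=a_h$ for all $h$. For $\mathcal U\subseteq\mathcal T$, put
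$$V_{\mathcal U}(\pi)=\sum_{\tau\in\mathcal U\cap\mathcal T(\pi)}p(\tau).$$
*Planning* means maximizing $V_{\mathcal T}$. A subset of $\mathcal T$ is conflict-free exactly when it lies in some $\mathcal T(\pi)$.

**Definition 1 (Realizability).** The set $\mathcal T$ is *$\varepsilon$-realizable* if $p(\tau)\ge\varepsilon$ for all $\tau\in\mathcal T$.

Li et al. omit the factor $\mu(s_1)$ from this definition. The two versions agree when the initial state is fixed, as it is in all our lower bounds.

**Definition 2 (Formulation).** An exact *formulation of size $R$* for $\mathcal T$ consists of an affine slice $Q$ of the cone of $R\times R$ positive semidefinite (psd) matrices, a point $X_\pi\in Q$ for each policy, and an affine function $\ell_{\mathcal U}$ for each $\mathcal U\subseteq\mathcal T$, such that
$$\ell_{\mathcal U}(X_\pi)=V_{\mathcal U}(\pi),\qquad \max_{X\in Q}\ell_{\mathcal U}(X)=\max_\pi V_{\mathcal U}(\pi).$$
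It is *linear* if all matrices in $Q$ are diagonal.

**Remark.** The feasible region may depend arbitrarily on the MDP and on $\mathcal T$. The objective records which trajectories the expert accepts. Every extended formulation of the conflict graph's independent set polytope is a formulation in this sense.

**Notation.** We write $[n]=\{1,\dots,n\}$. The prefix $\tau_{\le h}$ consists of the first $h$ state-action pairs of $\tau$, and $\tau_{>h}$ is the remaining suffix. Let
$$\Lambda=\min\{1/\varepsilon,\ \sqrt{S/\varepsilon}\}.$$

## 3 Hardness of Alignment with Realizable Trajectories

**Definition 3 (Lazy cycle).** For $S\ge2$ and $0<\gamma\le1/2$, the *lazy cycle* has states $0,\dots,S-1$ and starts at $0$. Action 0 stays put. Action 1 advances by one modulo $S$ with probability $\gamma$, and otherwise stays put.

In this section $S$, $\varepsilon$ and $\gamma$ are fixed, and constants in $O(\cdot)$ may depend on them.

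**Theorem 1.** *Let $S\ge2$.*

*(a) Suppose $\Lambda\ge138$. There is a stationary MDP with at most $S$ states, two actions and a fixed initial state with the following property. It has $\varepsilon$-realizable sets with $M\to\infty$ and $H=O(M^2)$ for which every formulation has size at least $(MH)^{\Lambda/6900}$.*

*(b) Suppose $\varepsilon\le\gamma^{4S}$ and $m:=\lfloor\ln(1/\varepsilon)/(8S\gamma)\rfloor\ge6$. The lazy cycle has $\varepsilon$-realizable sets with $M\to\infty$ and $H=O(M^2)$ for which every formulation has size at least $(MH)^{m^{S-1}/300}$.*

**Remark.** Each hard trajectory makes two excursions, and the timing of an excursion encodes the value of a variable. In (a), a trajectory chooses one of $g\approx\min\{S,1/\varepsilon\}$ lanes, and then one of $r$ time slots for each excursion. Its probability is about $1/(gr^2)$, while the system holds $gr$ variables. In (b), the states form a nested counter, so $O(Sm)$ random transitions address $m^{S-1}$ variables. The proof is in Appendices A.1–A.3.

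**Theorem 2.** *Deciding whether a $D$-vertex graph has an $n$-clique reduces, in time $O(D^4)$, to $\varepsilon$-realizable planning with two actions and $MH=O(D^4)$ in each of these settings:*

1. *two states and $\varepsilon=1/(8n^2)$;*
2. *$4n+1$ states and $\varepsilon=1/(8n)$;*
3. *the lazy cycle with rational $\gamma$, with parameters as in Theorem 1(b) and $n=m^{S-1}$.*

*Planning on the two-state lazy cycle with $\gamma=1/2$ is W[1]-hard in the parameter $1/\varepsilon$.*

**Remark.** A planner with exponent $o(n)$ in any of these settings would solve $n$-Clique with exponent $o(n)$. The proof is in Appendix A.4.

## 4 Faster Trajectory Graph Planning with Known Model

Both algorithms compute a longest path in the following kind of graph.

**Definition 4 (Plan network).** A *plan network* for $\mathcal T$ is an acyclic directed multigraph with a source and a sink, whose edges are labeled by subsets of $\mathcal T$. It must satisfy two conditions.

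- *Soundness.* Along each source-sink path, the labels are disjoint and their union is conflict-free.
- *Completeness.* For each policy $\pi$, the labels of some source-sink path have union exactly $\mathcal T(\pi)$.

Given nonnegative vertex weights, let the length of an edge be the total weight of its label. A longest path then solves MWIS. The unit flows form a linear formulation whose size is the number of edges, because they are the convex combinations of source-sink paths. This is the usual passage from dynamic to linear programming [Martin et al., 1990].

The enumeration of Li et al. is a plan network with at most $(M+1)^{\lfloor1/\varepsilon\rfloor}$ parallel edges.

**Case 1: Arbitrary dynamics.** Define
$$\nu_1=\mu,\qquad \nu_{h+1}(s')=\max_{s,a}P_h(s'\mid s,a),\qquad C=\max_{h\le H}\sum_s\nu_h(s).$$
The quantity $C$ is known as pushforward coverability [Amortila et al., 2024]. Clearly $1\le C\le S$.

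Moreover, $C\le d$ if every $P_h$ has rank at most $d$. To see this, choose a basis of rows of maximum volume, as in Awerbuch and Kleinberg [2004]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\nu_{h+1}$ is at most their sum.

**Theorem 3.** *Let $\mathcal T$ be $\varepsilon$-realizable and let $\kappa\ge\lfloor\sqrt{C/\varepsilon}\rfloor$ be an integer. From $\mathcal T$ and $\kappa$ alone, one can build a plan network with at most $2HM(M+1)^{4\kappa}$ edges in time $\mathrm{poly}(M,H)(M+1)^{4\kappa}$.*

**Remark.** Every trajectory splits into a likely prefix, one state-action pair, and a likely suffix. At each step, a policy has at most $\kappa$ likely prefixes and $\kappa$ likely suffixes, and the network remembers only these. The proof is in Appendix A.5. Together with enumeration and Theorem 1(a), this shows that the worst-case formulation size is $(MH)^{\Theta(\Lambda)}$, with universal constants, whenever $S\ge2$ and $\Lambda\ge138$.

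**Case 2: A fixed environment.** The MDP in Theorem 1(a) changes with $\varepsilon$. This dependence is necessary.

**Definition 5 (Separated dynamics).** An MDP is *$\gamma$-separated* if each distribution $P_h(\cdot\mid s,a)$ either is a point mass or has all entries at most $1-\gamma$.

Every finite stationary MDP is $\gamma$-separated for some $\gamma>0$. The lazy cycle is separated with its own parameter $\gamma$.

**Theorem 4.** *Let $\mathcal T$ be $\varepsilon$-realizable in a $\gamma$-separated MDP, and put*
$$L=\left\lfloor\frac{\ln(1/\varepsilon)}{\gamma}\right\rfloor,\qquad c=S\binom{L+S-1}{S-1}\le S(L+1)^{S-1}.$$
*From $\mathcal T$ and $c$ alone, one can build a plan network with at most $(M+1)^c$ edges in time $\mathrm{poly}(M,H)(M+1)^c$.*

**Remark.** A conflict-free set may have $1/\varepsilon$ members, but $c$ of them already contain all of its decisions. For $S=2$, $\gamma=1/2$ and $\varepsilon=10^{-6}$, the exponent drops from $10^6$ to $56$. By Theorem 1(b), the order $(\gamma^{-1}\ln(1/\varepsilon))^{S-1}$ is optimal for formulations when $S$ is fixed and $\varepsilon$ is small. The proof is in Appendix A.6.

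## 5 Trajectory Graph Planning with Unknown Model

When the dynamics are unknown, the learner plays a policy $\pi^k$ in episode $k$. Its regret after $K$ episodes is $\sum_{k\le K}(\max_\pi V_{\mathcal T}(\pi)-V_{\mathcal T}(\pi^k))$. The TGL-UCB algorithm of Li et al. chooses $\pi^k$ by calling an MWIS oracle on nonnegative optimistic weights.

**Theorem 5.**

*(a) Under the assumptions of Theorem 3 or 4, each oracle call of TGL-UCB can be answered exactly within the time stated there. Only $\kappa$ or $c$ needs to be known, and not the dynamics.*

*(b) Fix a setting of Theorem 2. Suppose a learner uses time $O((MH)^a)$ per episode, where $a\ge1$, and has expected regret $O((MH)^b\sqrt K)$, where $b\ge0$. Then $n$-Clique has a randomized algorithm with one-sided error and running time $O(D^{4a+8b})$.*

The proof is in Appendix A.7.

## 6 Conclusions and Future Work

For exact linear and semidefinite formulations, the optimal exponent of realizable trajectory alignment has order $\min\{1/\varepsilon,\sqrt{S/\varepsilon}\}$. In the hardest fixed environments it has order $\log^{S-1}(1/\varepsilon)$.

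We have not optimized the constants. For arbitrary algorithms our evidence is conditional on the hardness of Clique, and it matches $\Lambda$ only when $S$ is bounded or $S=\Omega(1/\varepsilon)$. It remains open to obtain a matching Clique reduction for intermediate $S$, and to determine the exponent of each individual environment.

## References

- N. Alon and D. Marx. Sparse balanced partitions and the complexity of subgraph problems. *SIAM J. Discrete Math.*, 2011.
- P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. In *ICML*, 2024.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. In *STOC*, 2004.
- S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
- R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.
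- R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.*, 1995.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
- M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
- J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.
- Y. Li, E. Liu, and L. F. Yang. Trajectory Graph Learning: Aligning with long trajectories in reinforcement learning without reward design. In *NeurIPS*, 2025.
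- M. Littman. Memoryless policies: Theoretical limitations and practical results. In *From Animals to Animats 3*, 1994.
- R. K. Martin, R. Rardin, and B. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.
- J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 1985.
- OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.
- I. Simon. The nondeterministic complexity of a finite automaton. In *Mots*, Hermès, 1990.

## A Technical Appendices

### A.1 Grid systems and their graphs

A *grid system* $\Phi$ has a variable with domain $[D]$ in each cell of $[g]\times[r]$. For any two distinct cells in a common row or column, it specifies which pairs of values are allowed. A *solution* is an assignment that respects all these constraints. Put $n=gr$.

A *claim* $(a,i,x)$ asserts that cell $(a,i)$ has value $x$. Two claims *clash* if they give different values to one cell, or give a disallowed pair of values to distinct cells of one column.

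The graph $G(\Phi)$ has a vertex $(a,i,x,j,y)$ whenever

- $i=j$ and $x=y$ (a *diagonal* vertex), or
- $i\ne j$ and $(x,y)$ is allowed for the cells $(a,i),(a,j)$.

This vertex has *type* $(a,i,j)$, first claim $(a,i,x)$ and second claim $(a,j,y)$. Two vertices are adjacent if their first claims clash or their second claims clash.

**Lemma 1.** *Independent sets of $G(\Phi)$ have at most $gr^2$ vertices. Those with exactly $gr^2$ vertices correspond bijectively to solutions of $\Phi$.*

*Proof.* Each type is a clique, and there are $gr^2$ types. Suppose an independent set contains every type. Its first claims define an assignment, and so do its second claims. The diagonal vertices force the two assignments to agree. The other vertices enforce the row constraints, and the absence of clashes enforces the column constraints.

Conversely, take a solution. The vertices whose two claims it satisfies form an independent set with one vertex of each type. ∎

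### A.2 Realizing the graphs in small MDPs

In both constructions, time contains two *passes*. The trajectory of a vertex encodes its first claim in the first pass and its second claim in the second. Constants in $O(\cdot)$ may depend on everything except $D$.

**Lemma 2.** *For all $g,r\ge1$, there is a stationary two-action MDP with a fixed initial state and $4g+1$ states with the following property. Every $g\times r$ grid system $\Phi$ has $G(\Phi)$ as the conflict graph of trajectories of common weight $p\ge1/(8gr^2)$ and length $H=O(D^2)$. If $g=1$, two states suffice.*

*Proof.* The states are a start state, $u_a$ and $v_a$ for $a\in[g]$, and $q_1,\dots,q_{2g}$. From the start state, both actions lead to a uniformly random $u_a$. The other transitions are as follows.

| State | Action 0 | Action 1 |
|---|---|---|
| $u_a$ | $u_a$ | $v_a$ with probability $1/r$, otherwise $u_a$ |
| $v_a$ | $v_a$ | $q_1$ |
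| $q_l$ | $q_{\min(l+1,2g)}$ | $v_l$ if $l\le g$, otherwise $u_{l-g}$ |

*Schedule.* A trajectory whose claims lie in row $a$ first plays 0 and moves to $u_a$. Each pass then has $r$ slots.

At the opening step of slot $j$, every trajectory is at its state $u_a$ and plays 1. Those whose claim for this pass lies in column $j$ move to $v_a$, and we call them *visitors*. The others stay at $u_a$.

The rest of the slot consists of rounds of $2g+1$ steps each.

1. There is a *test round* for each clashing pair of claims about distinct cells of column $j$. A visitor from row $a$ that holds either claim travels $v_a,q_1,\dots,q_a,v_a$.
2. After these, there is an *exit round* for each claim $(a,j,x)$. The visitors holding it travel $v_a,q_1,\dots,q_{g+a},u_a$.

Each trip begins at the first step of its round and fits within the round. At all other times a trajectory plays 0. Thus $H=O(D^2)$, and every trajectory has weight
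$$p=\frac1g\left(\frac1r\Big(1-\frac1r\Big)^{r-1}\right)^2\ge\frac1{e^2gr^2}\ge\frac1{8gr^2},$$
with $0^0=1$ when $r=1$.

*Conflicts.* At the start state and at the states $u_a$, the action depends only on the step. So a conflict can involve only two visitors of the same slot. There are three cases.

- If they hold the same claim, they behave identically throughout the slot.
- If they give different values to the cell $(a,j)$, both are at $v_a$ when the earlier of their exit rounds begins. Exactly one plays 1, so they conflict.
- If they lie in rows $a<b$, they can meet only at the states $q_l$. They travel in the same round only if it is the test round of their two claims, which exists exactly when the claims clash. In that round they reach $q_a$ together and play different actions.

Hence the conflict graph is $G(\Phi)$.

If $g=1$, there are no test rounds. Keep only $u_1$ and $v_1$, start at $u_1$, and let action 1 lead from $v_1$ directly to $u_1$. Each exit round is then a single step, and the same analysis applies. ∎

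**Lemma 3.** *Let $g=1$ and $r=m^{S-1}$. On the lazy cycle, $G(\Phi)$ is the conflict graph of trajectories of length $H=O(D)$ and common weight*
$$p=\gamma^{2S}(1-\gamma)^{2(S-1)(m-1)}.$$

*Proof.* Put $d=S-1$. Let $\Sigma_d$ be a *block* of $dm+D$ steps. For $i=d-1,\dots,0$, let $\Sigma_i$ consist of $m$ repetitions of the following: a single step, called an *$i$-tick*, followed by $\Sigma_{i+1}$.

A pass is a copy of $\Sigma_0$. The horizon consists of two passes and one final step, at which action 0 is played. The blocks of a pass have addresses $(b_0,\dots,b_{d-1})\in[m]^d$, which we identify with the cells.

In a state $i<d$, every trajectory plays 1 at the $i$-ticks and 0 at all other steps. Call an action 1 a *success* if the state advances and a *failure* otherwise. Within a pass, a trajectory encodes the claim that cell $(b_0,\dots,b_{d-1})$ has value $x$ as follows.

1. For $i=0,\dots,d-1$, it succeeds at the $b_i$-th $i$-tick that it meets in state $i$. It therefore begins its own block in state $d$.
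2. In the first $\sum_{i=1}^{d-1}(m-b_i)$ steps of that block, it plays 1 and fails.
3. It then plays 0 until step $dm+x$ of the block, where it plays 1 and returns to state 0.
4. It fails at all remaining 0-ticks of the pass.

Each pass contains $S$ successes. The number of failures is
$$(m-1)+\sum_{i=1}^{d-1}(b_i-1)+\sum_{i=1}^{d-1}(m-b_i)=d(m-1),$$
which gives the stated weight.

No conflict occurs in a state $i<d$. Two trajectories are in state $d$ together only if they use the same block of the same pass. If their values agree, they behave identically there. If their values are $x<x'$, they conflict at step $dm+x$ of the block. For $g=1$ this is exactly the clash relation. ∎

### A.3 Proof of Theorem 1

The *psd rank* of a nonnegative matrix $F$ is the least $R$ for which $F(x,y)=\langle A_x,B_y\rangle$ with $R\times R$ psd matrices $A_x,B_y$. For a nonnegative function $f$ on $\{\pm1\}^t$, let $\deg_{\rm sos}f$ be the least $k$ such that $f$ is, on the cube, a sum of squares of polynomials of degree at most $k/2$. We use one published result.

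**Theorem (Lee et al., 2015).** *Let $f:\{\pm1\}^t\to\mathbb R_{\ge0}$ have $\deg_{\rm sos}f=k+2$. There is $c_f>0$ such that the following holds for all $B\ge2t$. The matrix with entries $f(y_{x_1},\dots,y_{x_t})$, indexed by $1\le x_1<\dots<x_t\le B$ and $y\in\{\pm1\}^B$, has psd rank at least $c_f(B/\log B)^{k/4}$.*

Fix $g$ and $r$ with $n=gr\ge6$.

**Step 1: An expanding multigraph.** Join each two cells of a row by $g$ parallel edges, and each two cells of a column by $r$ parallel edges. Let $E$ be the edge set. Every cell has degree $\Delta=g(r-1)+r(g-1)\le2n$.

For a set $W$ of cells, let $\partial W$ be the set of edges with exactly one end in $W$. We claim
$$|\partial W|\ge|W|(n-|W|).\tag{1}$$
Take $(a,i)\in W$ and $(b,j)\notin W$. If $(a,j)\notin W$, charge this pair to the separated row pair $(a,i),(a,j)$. Otherwise charge it to the separated column pair $(a,j),(b,j)$. A row pair is charged at most $g$ times and a column pair at most $r$ times, which proves (1). In particular, the multigraph is connected.

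**Step 2: A function of large sum-of-squares degree.** This step is Grigoriev's argument. Choose a sign $\sigma_v$ for each cell so that $\prod_v\sigma_v=-1$. For $z\in\{\pm1\}^E$ and $J\subseteq E$, let $\chi_J(z)=\prod_{e\in J}z_e$.

Call a cell $v$ *violated* if $\chi_{\partial\{v\}}(z)\ne\sigma_v$. Since $\prod_v\chi_{\partial\{v\}}=1$, some cell is always violated. So
$$f(z)=\#\{\text{violated cells}\}-1=\sum_v\frac{1-\sigma_v\chi_{\partial\{v\}}(z)}2-1$$
is nonnegative. We show that
$$\deg_{\rm sos}f\ge 3n^2/16.\tag{2}$$

Write $\sigma_W=\prod_{v\in W}\sigma_v$. Define a linear functional by $\mathcal L(\chi_{\partial W})=\sigma_W$ for $|W|<n/2$, and $\mathcal L(\chi_J)=0$ for all other $J$. This is well defined, because sets with the same boundary are equal or complementary. We have $\mathcal L(1)=1$ and $\mathcal L(f)=-1$.

For edge sets $J,J'$ of size less than $3n^2/32$, write $J\sim J'$ if $J\triangle J'=\partial W$ for some $W$ with $|W|<n/2$. Then $|\partial W|<3n^2/16$, so (1) forces $|W|<n/4$. Two such sets $W$ have a symmetric difference of size less than $n/2$. Hence $\sim$ is an equivalence relation.

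Fix a representative $J_0$ in each class, and write $J\triangle J_0=\partial W_J$ with $|W_J|<n/4$. Then $\mathcal L(\chi_J\chi_{J'})$ equals $\sigma_{W_J}\sigma_{W_{J'}}$ if $J\sim J'$, and equals 0 otherwise. For any polynomial $\phi=\sum_J\hat\phi_J\chi_J$ of degree less than $3n^2/32$, we get
$$\mathcal L(\phi^2)=\sum_{\text{classes }\mathcal C}\Big(\sum_{J\in\mathcal C}\sigma_{W_J}\hat\phi_J\Big)^2\ge0.$$
Since $\mathcal L(f)<0$, this proves (2).

**Step 3: The trajectory set.** Let $B$ be large, and define a grid system $\Phi$ as follows. A value of a cell assigns a pointer in $[B]$ to each incident edge, so $D=B^\Delta\le B^{2n}$. The constraints require two cells to agree on their common edges. The solutions are then the vectors $x\in[B]^E$.

Let $\mathcal T$ realize $G(\Phi)$ by Lemma 2 or Lemma 3, with common weight $p$. Then $D\le M=O(D^2)$ and $H=O(D^2)$, so $H=O(M^2)$ and $MH=O(B^{8n})$.

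For each solution $x$, choose a policy $\pi_x$ that follows its $gr^2$ trajectories. By Lemma 1, it follows no other member of $\mathcal T$.

For $y\in\{\pm1\}^B$, obtain $\mathcal U_y$ from $\mathcal T$ by deleting each diagonal vertex whose cell $v$ and pointers $(x_e)_{e\ni v}$ satisfy $\prod_{e\ni v}y_{x_e}\ne\sigma_v$. Then
$$p(gr^2-1)-V_{\mathcal U_y}(\pi_x)=p\,f\big((y_{x_e})_{e\in E}\big).\tag{3}$$
Every solution loses at least one vertex. By Lemma 1, $\max_\pi V_{\mathcal U_y}(\pi)\le p(gr^2-1)$.

**Step 4: Factorization.** Take a formulation of size $R$. The affine function $p(gr^2-1)-\ell_{\mathcal U_y}$ is nonnegative on $Q$.

Restrict to the smallest face of the psd cone that contains $Q$. This face is a psd cone of order at most $R$, and $Q$ meets its relative interior. Strong duality therefore gives a psd matrix $Z_y$ and a number $c_y\ge0$ with
$$p(gr^2-1)-\ell_{\mathcal U_y}(X)=\langle Z_y,X\rangle+c_y\qquad\text{for all }X\in Q.$$

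Setting $X=X_{\pi_x}$ shows that the matrix (3) has psd rank at most $R+1$. Order $E$ and keep only the rows with increasing pointers. Up to the factor $p$, this is the matrix of Lee et al. By (2),
$$R+1\ge c_f(B/\log B)^{3n^2/64-1/2}.$$
For $n\ge6$ the exponent exceeds $n^2/32$. Since $MH=O(B^{8n})$, all sufficiently large $B$ give
$$R\ge B^{n^2/32}\ge(MH)^{n/300}.\tag{4}$$

**Step 5: Parameters.** For (a), put $k=1/\varepsilon\ge138$ and
$$g=\max\Big\{1,\Big\lfloor\min\Big(\frac{S-1}4,\frac k8\Big)\Big\rfloor\Big\},\qquad r=\Big\lfloor\sqrt{\frac k{8g}}\Big\rfloor\ge1.$$
Lemma 2 uses at most $S$ states and gives $p\ge\varepsilon$. Since $g\ge\min(S,k)/16$,
$$n=gr\ge\sqrt{gk/32}\ge\sqrt{k\min(S,k)/512}\ge\Lambda/23\ge6.$$
Now (4) proves (a).

For (b), use Lemma 3 with $n=m^{S-1}\ge6$. We have $\gamma^{2S}\ge\sqrt\varepsilon$ and $1-\gamma\ge e^{-2\gamma}$, so $p\ge\sqrt\varepsilon\,e^{-4S\gamma m}\ge\varepsilon$. Again (4) applies. ∎

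### A.4 Proof of Theorem 2

Take a $1\times n$ or $n\times1$ grid system whose values are the vertices of the given graph and whose allowed pairs are its edges. This system has a solution exactly when the graph has an $n$-clique.

Realize it by Lemma 2 with $(g,r)=(1,n)$ for setting 1, by Lemma 2 with $(g,r)=(n,1)$ for setting 2, and by Lemma 3 for setting 3. The weight bound in setting 3 is the one in Step 5 above. By Lemma 1, the optimal value equals $gr^2p$ exactly when a clique exists. In each case $M$ and $H$ are $O(D^2)$.

For the last assertion, apply Lemma 3 with $S=2$, $\gamma=1/2$ and $m=n$. Then $p=2^{-2n-2}$ depends only on $n$, and the instance has size polynomial in $n$ and $D$. This is a parameterized reduction from Clique, which is W[1]-hard [Downey and Fellows, 1995]. ∎

### A.5 Proof of Theorem 3

**Construction.** Let $\lambda$ denote the empty sequence. For $0<h<H$, layer $h$ contains every pair $(X,Y)$ in which $X$ is a set of at most $\kappa$ prefixes $\tau_{\le h}$ and $Y$ is a set of at most $\kappa$ suffixes $\tau_{>h}$ of members of $\mathcal T$. Layer 0 is the source $(\{\lambda\},\emptyset)$. Layer $H$ is the sink $(\emptyset,\{\lambda\})$.

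Link $(X,Y)$ in layer $h-1$ to $(X',Y')$ in layer $h$ if three conditions hold:

1. every member of $X'$ extends a member of $X$;
2. every member of $Y$, with its first pair removed, belongs to $Y'$;
3. the step-$h$ pairs of the members of $X'$ and $Y$ assign at most one action to each state.

A link is a chain with one stage for each state $s$ that $\mathcal T$ visits at step $h$. The stage has a parallel edge for each action that $\mathcal T$ takes at $(h,s)$, and one blank edge with an empty label. If $X'$ or $Y$ assigns an action to $(h,s)$, only the edge of that action is kept. The edge of action $a$ has the label
$$\{\tau\in\mathcal T:\ (s_h,a_h)=(s,a),\ \ \tau_{\le h-1}\in X,\ \ \tau_{\le h}\notin X',\ \ \tau_{>h}\in Y'\}.$$

Each layer has at most $(M+1)^{2\kappa}$ nodes, and each link has at most $2M$ edges. This gives the size and time bounds.

**Soundness.** Consider a path through nodes $(X_h,Y_h)$. It chooses at most one action for each $(h,s)$. Extend these choices to a policy $\pi$.

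Forward induction with condition 1 shows that every member of every $X_h$ agrees with $\pi$. Backward induction with condition 2 shows the same for every $Y_h$. So each trajectory in a label of the path belongs to $\mathcal T(\pi)$.

By condition 1, once $\tau_{\le h}\notin X_h$, the same holds at all later steps. Hence $\tau$ can appear in a label only at the first such step, and only in the stage of its own state. The labels are therefore disjoint.

**Completeness.** For $\tau\in\mathcal T$ and $0<h<H$, define
$$\alpha_h(\tau)=\mu(s_1)\prod_{j=1}^{h-1}P_j(s_{j+1}\mid s_j,a_j),\qquad \beta_h(\tau)=\nu_{h+1}(s_{h+1})\prod_{j=h+1}^{H-1}P_j(s_{j+1}\mid s_j,a_j).$$
The first depends only on $\tau_{\le h}$, and the second only on $\tau_{>h}$. Since $P_h(s_{h+1}\mid s_h,a_h)\le\nu_{h+1}(s_{h+1})\le1$, the sequence $\alpha_h$ is nonincreasing, the sequence $\beta_h$ is nondecreasing, and
$$\alpha_h(\tau)\beta_h(\tau)\ge p(\tau)\ge\varepsilon.\tag{5}$$

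Fix a policy $\pi$. For $0<h<H$, put
$$X_h=\{\tau_{\le h}:\tau\in\mathcal T(\pi),\ \alpha_h(\tau)\ge\sqrt{\varepsilon/C}\},\qquad Y_h=\{\tau_{>h}:\tau\in\mathcal T(\pi),\ \beta_h(\tau)\ge\sqrt{\varepsilon C}\}.$$

A prefix or suffix that agrees with $\pi$ is determined by its states. So $\alpha_h$ sums to at most 1 over distinct such prefixes, and $\beta_h$ sums to at most $\sum_s\nu_{h+1}(s)\le C$ over distinct such suffixes. It follows that $|X_h|$ and $|Y_h|$ are at most $\lfloor\sqrt{C/\varepsilon}\rfloor\le\kappa$.

Monotonicity gives conditions 1 and 2, and agreement with $\pi$ gives condition 3. Follow these links from the source to the sink. In each stage take the edge of $\pi$'s action, or the blank edge if that action has no edge. Every trajectory in a label of this path agrees with $\pi$.

Conversely, let $\tau\in\mathcal T(\pi)$, and let $h\ge1$ be the first step with $\tau_{\le h}\notin X_h$. Such a step exists because $X_H=\emptyset$. If $h=H$, then $\tau_{>h}=\lambda\in Y_H$. Otherwise $\alpha_h(\tau)<\sqrt{\varepsilon/C}$, and (5) gives $\tau_{>h}\in Y_h$. In both cases $\tau$ lies in a label at step $h$. ∎

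### A.6 Proof of Theorem 4

Call a transition *random* if its distribution $P_h(\cdot\mid s_h,a_h)$ is not a point mass. A trajectory with $l$ random transitions has weight at most $(1-\gamma)^l\le e^{-\gamma l}$. So each member of $\mathcal T$ has at most $L$ random transitions.

A *piece* is the restriction of a positive-weight trajectory to a nonempty interval of steps. A subfamily *covers* a family of pieces if it visits every pair $(h,s)$ that the family visits.

**Lemma 4.** *Consider a conflict-free family of pieces that all begin at the same step. Suppose each has at most $l$ random transitions, and together they occupy at most $w\ge1$ states at any step. Then at most $w\binom{l+w-1}{w-1}$ of them cover the family.*

*Proof.* We use induction on $w$. If $w=1$, a longest piece covers the family.

Let $w\ge2$. Divide time greedily into windows, beginning at the common first step. Suppose a window starts at step $t$. Among the pieces present at $t$, choose one that continues furthest without making a random transition, say to step $t'\ge t$. Call it the *spine* of the window $[t,t']$. The next window starts at $t'+1$, provided some piece is present there.

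By the choice of the spine, every piece present at step $t'+1$ has made a random transition out of some step in $[t,t']$. Number the windows $0,1,\dots$. A piece present in window $j$ has then made at least $j$ random transitions before that window. So there are at most $l+1$ windows, and each piece makes at most $l-j$ random transitions within window $j$.

Suppose a piece meets the spine at a step $h<t'$. It takes the same action, because the family is conflict-free. That transition is deterministic, so the piece stays on the spine until the piece or the window ends.

Hence the part of any piece that lies in the window and off the spine is an initial segment of the window. The nonempty such parts all begin at step $t$ and occupy at most $w-1$ states at each step. Cover them by induction, and add the spine. The total number of pieces chosen is at most
$$\sum_{j=0}^{l}\left(1+(w-1)\binom{l-j+w-2}{w-2}\right)\le w\sum_{j=0}^{l}\binom{l-j+w-2}{w-2}=w\binom{l+w-1}{w-1}.\qquad∎$$

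The network has one source-sink edge for each conflict-free set $\mathcal J\subseteq\mathcal T$ with $|\mathcal J|\le c$. Its label contains those $\tau\in\mathcal T$ for which every triple $(h,s_h,a_h)$ occurs in some member of $\mathcal J$. There are at most $(M+1)^c$ edges, and every label is conflict-free.

Given a policy $\pi$, Lemma 4 with $w=S$ and $l=L$ provides a cover $\mathcal J\subseteq\mathcal T(\pi)$ of size at most $c$. Its label is exactly $\mathcal T(\pi)$. This proves completeness. ∎

### A.7 Proof of Theorem 5

(a) Both networks are built without access to the dynamics. By Definition 4, a longest path solves MWIS for every nonnegative weight vector, including the optimistic one.

(b) Simulate the learner on the instance from Theorem 2. Accept if it ever plays a policy with $|\mathcal T(\pi^k)|=gr^2$. This test takes time $O(MH)$ per episode, and by Lemma 1 it never succeeds when there is no clique.

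If a clique exists, each episode that fails the test has regret at least $p\ge\varepsilon$. For a suitable $K=O((MH)^{2b})$, the expected regret is at most $\varepsilon K/2$. By Markov's inequality, all $K$ tests fail with probability at most $1/2$. The total time is $O((MH)^{a+2b})=O(D^{4a+8b})$. ∎
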